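\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{times}
\usepackage[round]{natbib}

\DeclareMathOperator{\logit}{logit}
\newcommand{\E}{\mathbb{E}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Time Regained: A short proof of ergodicity and the strong law for adaptive Markov chain Monte Carlo in Bayesian variable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Adaptive Markov chain Monte Carlo makes Bayesian variable selection feasible with tens of thousands of regressors, but the resulting processes are not Markov and their validity has to be proved. Griffin, {\L}atuszy\'nski and Steel showed that their individual adaptation samplers, run with one chain or several, are ergodic and obey a strong law of large numbers. Their first conclusion rests on a coupling theorem and their second on a theory built on the Poisson equation. This paper derives both conclusions from a single one-step identity. The identity shows that the limiting bias and the limiting error of the ergodic average are unchanged when the current transition matrix is applied to the test function. Repeated application contracts a centred function to zero, so both errors vanish. The proof is self-contained, needs neither a coupling nor the Poisson equation, and covers all step sizes that tend to zero.

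\medskip
\noindent {\bf Keywords}: adaptive Markov chain Monte Carlo; variable selection; ergodicity; strong law of large numbers; martingale differences
\end{abstract}

\section{Introduction}

A regression with $p$ candidate variables has $2^p$ submodels, so the posterior distribution over models is usually explored by simulation \citep[see {\it e.g.}][]{GM97}. For very large $p$, \citet{GLS} introduced two Metropolis-Hastings samplers which learn, as they run, how often to propose adding or deleting each variable. Learning from the past destroys the Markov property. The main theorem of that paper, its Theorem~1, states that the samplers are nevertheless valid: the law of the current model converges to the posterior in total variation (ergodicity), and sample averages converge almost surely to posterior expectations (the strong law).

Several general techniques are available for such results. Ergodicity is most often obtained from \citet{RR07}, who couple the adaptive process to a chain whose parameter has been frozen. Recent extensions of this method are due to \citet{BR24} and \citet{Ch26}. Strong laws were first proved with mixingales \citep{HST01,AR05}. \citet{AM06} introduced a martingale decomposition based on the Poisson equation, which was developed by \citet{FMP11} and applied to increasingly rare adaptation by \citet{HLRR26}. In other directions, \citet{AF10} work with resolvents and \citet{KB08} with mixing conditions.

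The proof in \citet{GLS} verifies the hypotheses of \citet{RR07} for ergodicity and those of \citet{FMP11} for the strong law, with the help of a perturbation lemma from \citet{LRR13}. \citet{LLG22} establish the same conditions for a related sampler. The simplest treatment of the strong law known to us is that of \citet{LV24}, who give a self-contained account of the Poisson equation method for uniformly ergodic kernels. Their decomposition concerns averages, so ergodicity still needs a second argument.

Our proof treats the two conclusions together. For a centred function $f$, let $Y_{m,i}$ be the value at the $i$-th state of $P_i^mf$, where $P_i^m$ is the $m$-th power of the transition matrix in use at time $i$. For each fixed $m$,
\[
Y_{m,i+1}=Y_{m+1,i}+\text{a bounded martingale difference}+o(1).
\]
In the limit, neither expectations nor time averages are affected by the last two terms, or by the shift from $i$ to $i+1$. The limiting errors are therefore the same for every $m$. They are zero, because $Y_{m,i}\to0$ uniformly as $m\to\infty$.

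The device of replacing $f$ by $Pf$ in a time average, at the cost of a martingale, is due to \citet{Br60} for a fixed kernel $P$. Comparison with powers of a frozen kernel is standard in the adaptive literature \citep{AR05,RR07,FMP11}, and the separation of a martingale term from an adaptation term follows \citet{AM06}. The contribution here is to apply Breiman's device to the random functions $P_i^mf$ and to pass to the limit after a single step, which makes the rest of the machinery unnecessary. Section~\ref{sec:design} recalls the samplers, Section~\ref{sec:erg} states the results and Section~\ref{sec:comp} compares the argument with earlier ones. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{The Adaptive Samplers}\label{sec:design}

\subsection{The Setting}\label{sec:setting}

The algorithms in this section are those of \citet{GLS}. A model is a vector of inclusion indicators $\gamma\in\Gamma=\{0,1\}^p$, and the target is the posterior $\pi(\gamma)\propto p(y\mid\gamma)p(\gamma)$. As in the original proof, the only property of the posterior that matters is that $\pi(\gamma)>0$ for all $\gamma$. For $f:\Gamma\to\mathbb{R}$ and a transition matrix $P$ we write
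\[
\pi(f)=\sum_\gamma\pi(\gamma)f(\gamma),\qquad
Pf(\gamma)=\sum_{\gamma'}P(\gamma,\gamma')f(\gamma'),\qquad
\|f\|=\max_\gamma|f(\gamma)|.
\]

The proposal has a parameter $\eta=(A_1,\dots,A_p,D_1,\dots,D_p)$. Independently for each $j$, it adds variable $j$ with probability $A_j$ if $\gamma_j=0$ and deletes it with probability $D_j$ if $\gamma_j=1$. The probability $q_\eta(\gamma,\gamma')$ of proposing $\gamma'$ is thus a product of $p$ factors, the $j$-th being one of $A_j$, $1-A_j$, $D_j$, $1-D_j$. The acceptance probability and the transition matrix are
\begin{align}
a_\eta(\gamma,\gamma')&=\min\left\{1,\frac{\pi(\gamma')q_\eta(\gamma',\gamma)}{\pi(\gamma)q_\eta(\gamma,\gamma')}\right\},\nonumber\\
P_\eta(\gamma,\gamma')&=q_\eta(\gamma,\gamma')a_\eta(\gamma,\gamma')
+\mathbb{I}\{\gamma'=\gamma\}\sum_{\gamma''}q_\eta(\gamma,\gamma'')\big(1-a_\eta(\gamma,\gamma'')\big).\label{kernel}
\end{align}
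For $0<\delta<1/2$, let $\Delta_\delta=[\delta,1-\delta]^{2p}$. On this compact set $q_\eta\ge\delta^p$, so $P_\eta$ is a continuous function of $\eta$.

Fix $0<\epsilon<1/2$. The parameter starts at some $\eta^{(0)}\in\Delta_\epsilon$, and $\eta^{(t)}$ denotes its value after $t$ updates. The updates use step sizes $\phi_t$ and the scale $\logit_\epsilon(x)=\log(x-\epsilon)-\log(1-x-\epsilon)$, whose inverse is
\begin{equation}\label{inverse}
\logit_\epsilon^{-1}(z)=\epsilon+\frac{1-2\epsilon}{1+e^{-z}}.
\end{equation}
The endpoints $\epsilon$ and $1-\epsilon$ correspond to $z=-\infty$ and $z=+\infty$, and are left fixed by a finite step on this scale.

\subsection{Swann's Way: Exploratory Individual Adaptation}

Exploratory individual adaptation (EIA) has two thresholds $\tau_L$ and $\tau_U$. After a move with acceptance probability $a$, put $d(\tau)=\mathbb{I}\{a\ge\tau\}$. Let $\gamma^A_j$ and $\gamma^D_j$ indicate that the move proposed to add, respectively to delete, variable $j$. The update is
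\begin{equation}\label{EIA}
\begin{split}
\logit_\epsilon A_j^{(t+1)}&=\logit_\epsilon A_j^{(t)}+\phi_t\big[\gamma^A_j(2d(\tau_U)-1)+\gamma^D_j\,d(\tau_L)\big],\\
\logit_\epsilon D_j^{(t+1)}&=\logit_\epsilon D_j^{(t)}+\phi_t\big[\gamma^D_j(2d(\tau_U)-1)+\gamma^A_j\,d(\tau_L)\big].
\end{split}
\end{equation}
At most one of $\gamma_j^A$ and $\gamma_j^D$ is non-zero, so both brackets lie in $[-1,1]$.

\subsection{The Guermantes Way: Adaptively Scaled Individual Adaptation}

Adaptively scaled individual adaptation (ASI) maintains a scale $\zeta^{(t)}$, started in $[\epsilon,1-\epsilon]$, and Rao-Blackwellised estimates of the inclusion probabilities:
\begin{equation}\label{ASI1}
\logit_\epsilon\zeta^{(t+1)}=\logit_\epsilon\zeta^{(t)}+\phi_t[a-\tau],
\qquad
\hat\pi_j^{(t)}=\frac1t\sum_{s=1}^tR_j^{(s)}.
\end{equation}
Here $\tau\in(0,1)$ is the desired acceptance rate, and $R_j^{(s)}\in[0,1]$ is the conditional inclusion probability of variable $j$ given the other indicators of the $s$-th sampled model. The estimates are moved away from $0$ and $1$ by setting $\tilde\pi_j^{(t)}=\kappa+(1-2\kappa)\hat\pi_j^{(t)}$ with $0<\kappa<1$. For $t\ge1$ the parameter is
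\begin{equation}\label{ASI2}
A_j^{(t)}=\zeta^{(t)}\min\left\{1,\frac{\tilde\pi_j^{(t)}}{1-\tilde\pi_j^{(t)}}\right\},
\qquad
D_j^{(t)}=\zeta^{(t)}\min\left\{1,\frac{1-\tilde\pi_j^{(t)}}{\tilde\pi_j^{(t)}}\right\}.
\end{equation}

\section{Ergodicity of the Algorithms}\label{sec:erg}

Either algorithm may be run with $L\ge1$ chains that share the parameter, which is called multiple chain acceleration. Every chain moves once per iteration, using the current parameter and fresh random numbers, and at most $L$ updates take place between two consecutive moves of the same chain. The chains may move in turn or simultaneously. Their contributions may also be averaged into one update, since we use only that the brackets in \eqref{EIA} and \eqref{ASI1} lie in $[-1,1]$ and that $R_j^{(s)}\in[0,1]$.

Let $\gamma^{l,(i)}$ be the state of chain $l$ after $i$ moves, and let $\eta^{l,(i)}$ be the parameter used for its next move. Both are measurable with respect to $\mathcal{F}^l_i$, the history of all the chains just before that move, and
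\begin{equation}\label{onestep}
\mathbb{P}\big[\gamma^{l,(i+1)}=\gamma'\,\big|\,\mathcal{F}^l_i\big]=P_{\eta^{l,(i)}}(\gamma^{l,(i)},\gamma'),\qquad\gamma'\in\Gamma.
\end{equation}
The two properties to be proved are ergodicity,
\begin{equation}\label{erg}
\lim_{i\to\infty}\,\max_{S\subseteq\Gamma}\big|\mathbb{P}[\gamma^{l,(i)}\in S]-\pi(S)\big|=0,\qquad l=1,\dots,L,
\end{equation}
and the strong law of large numbers (SLLN): for every $f:\Gamma\to\mathbb{R}$,
\begin{equation}\label{slln}
\lim_{k\to\infty}\frac1L\sum_{l=1}^L\frac1k\sum_{i=1}^kf(\gamma^{l,(i)})=\pi(f)\qquad\text{almost surely.}
\end{equation}
We need one elementary fact about the kernels and one about the updates.

\begin{lemma}[Contraction]\label{lem:contraction}
If $\eta\in\Delta_\delta$ and $\pi(f)=0$, then $\|P_\eta^mf\|\le(1-\delta^p)^m\|f\|$ for all $m\ge0$.
\end{lemma}

\begin{lemma}[Vanishing Increments]\label{lem:increments}
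Suppose that $\phi_t\to0$. Put $\delta=\epsilon$ for EIA and $\delta=\epsilon\min\{\kappa,1-\kappa\}$ for ASI. Then, for every $l$ and on every sample path, $\eta^{l,(i)}\in\Delta_\delta$ for all $i$, and $\eta^{l,(i+1)}-\eta^{l,(i)}\to0$ as $i\to\infty$.
\end{lemma}

Combined with the one-step identity described in the Introduction, these give the main result.

\begin{theorem}[Ergodicity and SLLN]\label{thm:main}
Let $0<\epsilon<1/2$, $0<\kappa<1$ and $\phi_t\to0$. Then EIA and ASI satisfy \eqref{erg} and \eqref{slln} for any number of chains, any starting models and any initial parameter $\eta^{(0)}\in\Delta_\epsilon$.
\end{theorem}

\begin{remark}
Theorem~1 of \citet{GLS} is the case $\phi_t=O(t^{-\lambda})$ with $1/2\le\lambda\le1$, and the remark following it allows any $\lambda>0$. Both are contained in Theorem~\ref{thm:main}. That no rate is needed can also be deduced from \citet{RR07} and \citet{LV24}; what is new here is the proof.
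\end{remark}

\begin{remark}\label{rem:floor}
\citet{GLS} also describe a safeguard for ASI, which is not part of their displayed Algorithm~2 or of their proof. It raises $\zeta^{(t)}$ to $1/w^{(t)}$ whenever it falls below this level, where $w^{(t)}=2\sum_j\min\{\tilde\pi_j^{(t)},1-\tilde\pi_j^{(t)}\}$. The level must be capped at $1-\epsilon$ for the next update \eqref{ASI1} to be defined. With this cap, Lemma~\ref{lem:increments} and Theorem~\ref{thm:main} hold for the safeguarded algorithm too.
\end{remark}

\section{Comparison with Earlier Proofs}\label{sec:comp}

The shortest proof of Theorem~\ref{thm:main} that we can assemble from the literature follows \citet{GLS}, but takes the strong law from \citet{LV24} in place of \citet{FMP11}. Written out in full, it has five steps:
\begin{enumerate}
\item[(a)] a uniform minorisation of the kernels, and a bound on the increments of the parameter;
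\item[(b)] a transfer of that bound to the proposals, and from the proposals to the kernels \citep[Lemma 4.21]{LRR13};
\item[(c)] for ergodicity, a coupling with a frozen chain over a time window, with a bound on the probability that it fails \citep{RR07};
\item[(d)] for the strong law, the construction of a solution $g_\eta$ of the Poisson equation $g_\eta-P_\eta g_\eta=f-\pi(f)$, and a bound on $g_\eta-g_{\eta'}$ \citep[Theorem 3 and Lemma 8]{LV24};
\item[(e)] a decomposition into a martingale, an adaptation term and a boundary term, with a strong law for the martingale \citep[Lemma 5 and Theorem 7]{LV24}.
\end{enumerate}
The present proof consists of (a) and a version of (e) in which $P_\eta^mf$ takes the place of $g_\eta$. Steps (c) and (d) disappear, and (b) becomes one appeal to uniform continuity.

Compactness would also shorten (b) and the bound in (d) along the earlier route, but it would leave two separate arguments. Steps (d) and (e) alone cannot give ergodicity. The Poisson equation is solvable for a chain that alternates between two states, and the marginal laws of that chain need not converge.

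Nor does the removal of (c) and (d) depend on $\Gamma$ being finite. On a general state space, suppose that $\sup_{\eta,x}\|P^m_\eta(x,\cdot)-\pi\|_{TV}\to0$, and that the changes $c_i=\sup_x\|P_{i+1}(x,\cdot)-P_i(x,\cdot)\|_{TV}$ in the kernel are measurable and tend to zero almost surely. Changing the $m$ factors one at a time bounds the remainder in \eqref{identity} below by $2mc_i$, uniformly over $\|f\|\le1$. The argument of Appendix~\ref{sec:mainproof} then applies, with a supremum over $f$ inside the upper limit defining $u_m$.

\section{Conclusion}

The validity of the individual adaptation samplers comes down to two facts. The transition matrices contract centred functions uniformly, and the difference between consecutive matrices tends to zero. One identity turns these facts into both ergodicity and the strong law, and it applies to each of several interacting chains without passing to a product space. The argument is qualitative, like the theorem it proves. For finer results, such as a central limit theorem, the Poisson equation remains the natural tool \citep{AM06,LV24}.

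\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:contraction}}

This is Doeblin's argument, with the minorisation familiar from the independence sampler \citep{MT96}. Since $q_\eta\ge\delta^p$ and $\pi\le1$, for all $\gamma,\gamma'$ we have
\[
P_\eta(\gamma,\gamma')\ \ge\ \min\left\{q_\eta(\gamma,\gamma'),\ \frac{\pi(\gamma')}{\pi(\gamma)}\,q_\eta(\gamma',\gamma)\right\}\ \ge\ \delta^p\pi(\gamma').
\]
If $\pi(f)=0$, it follows that
\[
|P_\eta f(\gamma)|=\Big|\sum_{\gamma'}\big(P_\eta(\gamma,\gamma')-\delta^p\pi(\gamma')\big)f(\gamma')\Big|\le(1-\delta^p)\|f\|.
\]
By \eqref{kernel}, $\pi(\gamma)P_\eta(\gamma,\gamma')$ is symmetric in $\gamma$ and $\gamma'$. Hence $\pi(P_\eta f)=\pi(f)=0$, and the bound can be iterated. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:increments}}

As there are at most $L$ updates between consecutive moves of a chain, it suffices to prove both claims for the sequence $\eta^{(t)}$. We start from two observations also used by \citet{GLS}. First, the function \eqref{inverse} takes values in $[\epsilon,1-\epsilon]$ and has derivative between $0$ and $1/4$. Each quantity updated on the $\logit_\epsilon$ scale therefore stays in $[\epsilon,1-\epsilon]$ and changes by at most $|\phi_t|/4$. This settles EIA. Second, for ASI,
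\[
|\hat\pi_j^{(t+1)}-\hat\pi_j^{(t)}|=\frac{|R_j^{(t+1)}-\hat\pi_j^{(t)}|}{t+1}\le\frac1{t+1}.
\]
Both $\tilde\pi_j^{(t)}$ and $1-\tilde\pi_j^{(t)}$ lie between $\kappa$ and $1-\kappa$. So \eqref{ASI2} expresses $\eta^{(t)}$ as a continuous function of $(\zeta^{(t)},\hat\pi^{(t)})$, from the compact set $[\epsilon,1-\epsilon]\times[0,1]^p$ into $\Delta_\delta$. The increments of the argument tend to zero, and by uniform continuity so do those of $\eta^{(t)}$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

Fix a chain $l$ and write $\gamma^{(i)}=\gamma^{l,(i)}$, $\mathcal{F}_i=\mathcal{F}_i^l$ and $P_i=P_{\eta^{l,(i)}}$. Fix $f$ with $\pi(f)=0$ and $\|f\|\le1$. For $m\ge0$ put $Y_{m,i}=(P_i^mf)(\gamma^{(i)})$, so that $Y_{0,i}=f(\gamma^{(i)})$, and define
\[
u_m=\limsup_{i\to\infty}\big|\E Y_{m,i}\big|,\qquad
v_m=\limsup_{k\to\infty}\Big|\frac1k\sum_{i=1}^kY_{m,i}\Big|.
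\]
By Lemmas~\ref{lem:contraction} and~\ref{lem:increments}, both are at most $(1-\delta^p)^m$. We show that neither depends on $m$.

For fixed $m$, adding and subtracting terms gives
\begin{equation}\label{identity}
Y_{m,i+1}=Y_{m+1,i}+\xi_i+r_i,
\end{equation}
where
\[
\xi_i=(P_i^mf)(\gamma^{(i+1)})-(P_i^{m+1}f)(\gamma^{(i)}),\qquad
r_i=(P_{i+1}^mf-P_i^mf)(\gamma^{(i+1)}).
\]
Both $|\xi_i|$ and $|r_i|$ are at most $2$.

The map $\eta\mapsto P_\eta^mf$ is uniformly continuous on the compact set $\Delta_\delta$. By Lemma~\ref{lem:increments}, $r_i\to0$ on every sample path. Hence the time averages of $r_i$ tend to zero, and $\E r_i\to0$ by bounded convergence.

The function $P_i^mf$ is $\mathcal{F}_i$-measurable, so \eqref{onestep} gives $\E[\xi_i\mid\mathcal{F}_i]=0$. As $\xi_i$ is $\mathcal{F}_{i+1}$-measurable, the $\xi_i$ have mean zero and are orthogonal. Their time averages therefore tend to zero almost surely, by the following classical argument of Rajchman \citep[see][Theorem 5.1.2]{Chung}. The sums $M_k=\sum_{i=0}^{k-1}\xi_i$ satisfy $\E M_k^2\le4k$, so $\sum_n(M_{n^2}/n^2)^2$ has finite expectation and $M_{n^2}/n^2\to0$ almost surely. For $n^2\le k<(n+1)^2$ we have $|M_k-M_{n^2}|\le4n$, and so $M_k/k\to0$ almost surely.

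Taking expectations in \eqref{identity} now gives $u_m=u_{m+1}$. Averaging \eqref{identity} over $i=0,\dots,k-1$ gives $v_m=v_{m+1}$ almost surely, because shifting the index of $Y_{m+1,i}$ by one changes its average by at most $2/k$. Thus, almost surely, for every $m$,
\[
u_0=u_m\le(1-\delta^p)^m\qquad\text{and}\qquad v_0=v_m\le(1-\delta^p)^m.
\]
Letting $m\to\infty$ yields $u_0=0$ and $v_0=0$ almost surely.

Applied to the finitely many functions $f=\mathbb{I}_S-\pi(S)$, the first equality is \eqref{erg}. The second gives \eqref{slln}, after centring and rescaling an arbitrary $f$ and averaging over the $L$ chains. \hfill$\square$

\subsection{Proof of Remark \ref{rem:floor}}

The level $b^{(t)}=\min\{1/w^{(t)},1-\epsilon\}$ is a continuous function of $\hat\pi^{(t)}\in[0,1]^p$, so its increments tend to zero. If $\zeta'$ is the value produced by \eqref{ASI1}, the safeguard sets $\zeta^{(t+1)}=\max\{\zeta',b^{(t+1)}\}$, which lies in $[\epsilon,1-\epsilon]$. For $t\ge1$ we also have $\zeta^{(t)}=\max\{\zeta^{(t)},b^{(t)}\}$, and therefore
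\[
|\zeta^{(t+1)}-\zeta^{(t)}|\le\max\big\{|\phi_t|/4,\ |b^{(t+1)}-b^{(t)}|\big\}\to0.
\]
The proofs above use no other property of $\zeta^{(t)}$. \hfill$\square$

\end{document}
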